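# The Exact Variation Exponent of Probability Objectives in Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the probability that costs exceed a threshold in a $T$-stage mixed-integer linear program leads to a function $Q$ of the first-stage decision, whose structure Schultz left open. We determine how strongly $Q$ can oscillate when decisions are bounded and recourse is relatively complete. If stage $t$ has $m_t$ continuous variables, then for every distribution $Q$ has finite $p$-variation along line segments, where $p=(m_2+1)\cdots(m_{T-1}+1)$. If only right-hand sides are random, with a boundedly supported density in $L_r$, the variation exponent is at most $q$, where $1-1/q=(1-1/p)/r$. For all positive $m_t$, programs without integer variables attain both exponents. In particular, from three stages on, $Q$ can be continuous and nowhere differentiable, with a strict local minimum at every dyadic rational.

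**Key Words.** Stochastic programming, excess probability, $p$-variation, fractional Helly theorem.

**AMS subject classifications.** 90C15, 90C11, 26A45, 52A35.

## 1 Introduction

In a stochastic program with recourse, decisions and observations take turns, and each decision may use only what has been observed before it. Once all later decisions are optimized, a function of the first-stage decision remains to be minimized. For linear programs with expected costs this function is convex, whatever the number of stages.

A risk-averse decision maker may prefer to minimize the probability that total costs exceed a threshold. For two stages, Schultz [13] studies semicontinuity, continuity and Lipschitz continuity of the resulting objective; see also [11, 14]. He then formulates the multistage model and proposes the structure of its first-stage objective, called $Q$ here, as a topic for further research.

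Later work on related models gives sufficient conditions for regularity. The optimal probabilities of stochastic reachability are Lipschitz continuous under Lipschitz assumptions on the transition kernels [1]. They are semicontinuous for closed target sets, and log-concave for convex linear models with independent log-concave noise [15]. Continuity with respect to the whole policy is studied in [7]. We know of no earlier bound on the oscillation of $Q$ that is valid for all distributions, and of no example showing how irregular $Q$ can be.

We provide both, assuming bounded decisions and relatively complete recourse. Let $m_t$ be the number of continuous variables in stage $t$, and put

$$p:=\prod_{t=2}^{T-1}(m_t+1).\tag{1}$$

Along every line segment, the $p$-th powers of the absolute increments of $Q$ have a bounded sum. Matrices and costs may be random, with arbitrary dependence between stages. Without integer variables the bound is $2$, regardless of the constraints and the distribution. For two stages, $p=1$, so $Q$ is differentiable almost everywhere on every segment.

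With a third stage this fails. We construct linear programs with absolutely continuous right-hand sides for which $Q$ is continuous but nowhere differentiable. They show that no exponent below $p$ works, for any positive $m_2,\dots,m_{T-1}$. With one variable per stage, the best exponent thus doubles with every stage. We also find the best exponent when only right-hand sides are random and have a boundedly supported density in $L_r$. For $r=\infty$ the function $Q$ is piecewise Lipschitz continuous, while for every finite $r$ it can be nowhere differentiable. Beyond three stages, our examples use either stagewise dependent data or additional binary variables.

The upper bounds rest on the optimal fractional Helly theorem of Kalai [9] and Eckhoff [5]. Helly-type arguments are familiar from sampled convex programs [3]. The examples use the classical device of writing an interval as a sum of thin Cantor sets by sorting digit positions into residue classes. Loss of smoothness under partial minimization is known for convex functions [10], and singular value functions occur in gambling with an unbounded horizon [4].

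Section 2 introduces the model and the results we quote. Section 3 proves the upper bounds, and Section 4 the matching examples. Section 5 shows that relatively complete recourse cannot be dropped.

## 2 Modeling

We use the model of [13, Section 5]. Let $T\ge2$, let $\xi=(\xi_2,\dots,\xi_T)$ be a random vector, and write $\xi^t=(\xi_2,\dots,\xi_t)$ and $x^t=(x_1,\dots,x_t)$. The decision $x_1$ is deterministic and ranges over a polytope $X_1\subset\mathbb R^{m_1}$.

For $t\ge 2$, the decision $x_t$ is a Borel function of $\xi^t$ with values in a nonempty set $X_t$. This set consists of the points of a polytope for which certain prescribed components are integers, and $m_t$ counts the other components. Thus $X_t$ is a union of nonempty polytopes $X_{t1},\dots,X_{tN_t}$ of dimension at most $m_t$, with $N_t=1$ if there are no integer variables.

The constraints are

$$\sum_{\tau=1}^tA_{t\tau}(\xi_t)x_\tau\ge g_t(\xi_t),\qquad t=2,\dots,T.\tag{2}$$

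All data, including the cost vectors $c_t(\xi_t)$, are affine in $\xi_t$, and $c_1$ is constant. Given a threshold $\varphi_o$, the first-stage objective is

$$Q(x_1):=\inf_{x_2,\dots,x_T}\Big\{\mathbb P\Big(\sum_{t=1}^Tc_t^\top x_t>\varphi_o\Big)\;:\;(2)\text{ holds almost surely}\Big\}.$$

In [13] it is denoted by $Q^m_{\mathbb P}$. Relatively complete recourse is the following assumption.

**(A)** For almost all $\xi$ and every $t\ge2$, each $x^{t-1}\in X_1\times\dots\times X_{t-1}$ satisfying (2) up to stage $t-1$ can be extended by some $x_t\in X_t$ satisfying (2) in stage $t$.

Put $Y_t:=\operatorname{conv}X_1\times\dots\times\operatorname{conv}X_t$. Let $S(\xi)$ be the polytope of all $x\in Y_T$ that satisfy (2) and have total costs at most $\varphi_o$. With regular conditional distributions $\mu_t(\cdot\mid\xi^{t-1})$, define $F_T(x,\xi):=1_{S(\xi)}(x)$ and

$$G_t(x^{t-1},\xi^t):=\max_{x_t\in X_t}F_t(x^t,\xi^t),\qquad F_{t-1}(x^{t-1},\xi^{t-1}):=\int G_t(x^{t-1},\xi^t)\,\mu_t(d\xi_t\mid\xi^{t-1}).\tag{3}$$

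**Lemma 2.1** *Under (A), we have $Q=1-F_1$ on $X_1$.*

**Proof:** This is the usual dynamic programming argument [6, 13]. Both operations in (3) preserve Borel measurability together with upper semicontinuity in the decisions, and Borel maximizers exist [2]. Hence $F_1(x_1)$ is the largest probability of the event $x\in S(\xi)$ among all nonanticipative policies with values in the sets $X_t$. By (A), such a policy can be repaired from the first stage in which it violates (2). The repair only affects outcomes with $x\notin S(\xi)$. □

For $\gamma\ge1$ and a segment $\Sigma\subseteq X_1$, the *$\gamma$-variation* of $Q$ is

$$\operatorname{var}_\gamma(Q,\Sigma):=\sup\sum_{i=1}^n|Q(a_i)-Q(a_{i-1})|^\gamma,$$

where the supremum runs over all finite sequences $a_0,\dots,a_n$ in order along $\Sigma$. The *variation exponent* of $Q$ is the infimum of all $\gamma$ for which this is finite on every segment.

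We need two known results.

**Proposition 2.2** (Kalai [9], Eckhoff [5]) *Consider $n\ge k+1$ convex sets in $\mathbb R^k$, repetitions allowed, and let $0<\alpha\le1$. If at least $\alpha\binom n{k+1}$ of the subfamilies with $k+1$ members have a common point, then some point belongs to at least $\big(1-(1-\alpha)^{1/(k+1)}\big)n$ of the sets.*

For a set $R$ in a product space, write $R_b:=\{z:(b,z)\in R\}$. For a matrix $M$, call any set of the form $\{y:My\ge v\}$ an *$M$-set*. Finite intersections of $M$-sets are $M$-sets.

**Proposition 2.3** (Hoffman [8]) *For every $M$ there is a constant $L$ such that $\operatorname{dist}(z,R_b)\le L\|a-b\|$ whenever $R$ is an $M$-set, $(a,z)\in R$ and $R_b\neq\emptyset$.*

## 3 Structure

We bound the increments of $Q$ by means of random convex sets. A *set measure* is a finite Borel measure $\nu$ on the compact convex subsets of a Euclidean space, with the Hausdorff topology and with $\emptyset$ as an isolated point. We write

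$$\nu[a|b]:=\nu\{K:\ a\in K,\ b\notin K\}.$$

Intersections, sections and projections of such sets are Borel operations, and $\xi\mapsto S(\xi)$ is Borel (cf. [12, Chapter 14]). The set measures constructed below therefore depend measurably on $\xi$.

### 3.1 Arbitrary Distributions

**Lemma 3.1** *Let $Z$ be nonempty, compact and convex with $\dim Z\le k$. If a set measure $\nu$ satisfies $\nu\{K:z\notin K\}\ge\varepsilon\ge 0$ for all $z\in Z$, then*

$$\nu^{\otimes(k+1)}\{(K_0,\dots,K_k):\ Z\cap K_0\cap\dots\cap K_k=\emptyset\}\ge\varepsilon^{k+1}.\tag{4}$$

**Proof:** The cases $k=0$ and $\varepsilon=0$ are trivial. By homogeneity we may take $\nu$ to be a probability measure. Fix $0<\varepsilon'<\varepsilon$. Since the sets $K$ are closed, each $z\in Z$ is the center of an open ball that $K$ misses with probability greater than $\varepsilon'$. Finitely many of these balls cover $Z$.

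Draw $K_1,K_2,\dots$ independently from $\nu$. By the strong law of large numbers, almost surely and for all large $n$, every point lies in fewer than $(1-\varepsilon')n$ of the sets $Z\cap K_1,\dots,Z\cap K_n$. View these as subsets of $\mathbb R^k$, and replace the empty ones by distinct singletons outside $Z$. For large $n$ this preserves the stated property and does not change which subfamilies of size $k+1$ intersect.

By Proposition 2.2 with $\alpha=1-\varepsilon'^{\,k+1}$, the proportion of such subfamilies with empty intersection exceeds $\varepsilon'^{\,k+1}$. For every $n$, the expectation of this proportion is the left side of (4). Apply Fatou's lemma and let $\varepsilon'\uparrow\varepsilon$. □

The next lemma eliminates one stage. Let $\nu$ be a set measure on a product space with points $(a,z)$, let $\pi(a,z):=a$, and let $P$ be compact and convex. Denote by $\nu^{P,k}$ the image of $\nu^{\otimes(k+1)}$ under

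$$(K_0,\dots,K_k)\longmapsto\pi(P\cap K_0\cap\dots\cap K_k).$$

**Lemma 3.2** *Let $(a,z)\in P$, and let $P_b$ be nonempty with $\dim P_b\le k$. Then*

$$\inf_{z'\in P_b}\nu[(a,z)|(b,z')]\le\nu^{P,k}[a|b]^{1/(k+1)}.$$

*If $P$ and $\nu$-almost all $K$ are $M$-sets, this remains true with the infimum restricted to $\|z'-z\|\le L\|a-b\|$, where $L$ is as in Proposition 2.3.*

**Proof:** Restrict $\nu$ to the sets containing $(a,z)$, take its image under $K\mapsto K_b$, and apply Lemma 3.1 with $Z=P_b$. For each tuple counted in (4), the set $R:=P\cap K_0\cap\dots\cap K_k$ contains $(a,z)$ and has $R_b=\emptyset$. Hence $\pi(R)$ contains $a$ but not $b$.

For the second assertion, let $B$ be the closed ball of radius $L\|a-b\|$ around $z$, and take $Z=P_b\cap B$. Proposition 2.3 shows that $Z\ne\emptyset$, and also that $R_b\cap B=\emptyset$ implies $R_b=\emptyset$. The same argument now applies. □

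Define $\kappa_{T-1}:=N_T$, then $\kappa_{t-1}:=N_t\kappa_t^{m_t+1}$ for $t=T-1,\dots,2$, and $\kappa:=\kappa_1$. Without integer variables, $\kappa=1$.

**Proposition 3.3** *Assume (A). There is a set measure $\nu$ of total mass $\kappa$, carried by polytopes, such that*

$$Q(b)-Q(a)\le\nu[a|b]^{1/p}\qquad\text{for all }a,b\in X_1.\tag{5}$$

*Consequently, $\operatorname{var}_p(Q,\Sigma)\le2\kappa$ for every segment $\Sigma\subseteq X_1$.*

**Proof:** Put $p_t:=\prod_{\tau=t+1}^{T-1}(m_\tau+1)$, so that $p_{T-1}=1$ and $p_1=p$. We construct set measures $\bar\nu_t$ and $\nu_t$, depending on $\xi^t$ and of masses $\kappa_{t-1}$ and $\kappa_t$, such that

$$G_t(a)-G_t(b)\le\bar\nu_t[a|b]^{1/p_{t-1}}\qquad(a,b\in Y_{t-1},\ 2\le t\le T),\tag{6}$$

$$F_t(a)-F_t(b)\le\nu_t[a|b]^{1/p_t}\qquad(a,b\in Y_t,\ 1\le t\le T-1).\tag{7}$$

The argument $\xi^t$ is suppressed. Write $P_{tj}:=Y_{t-1}\times X_{tj}$.

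The function $G_T$ is the indicator of the union of the $N_T$ polytopes $\pi(S(\xi)\cap P_{Tj})$. Let $\bar\nu_T$ be the sum of the unit masses at these polytopes. Then (6) holds for $t=T$.

Given (6) for $t$, put $\nu_{t-1}:=\int\bar\nu_t\,\mu_t(d\xi_t\mid\xi^{t-1})$. Jensen's inequality yields (7) for $t-1$.

Given (7) for some $t\ge2$, put $\bar\nu_t:=\sum_j\nu_t^{P_{tj},m_t}$. Choose $j$ and $z\in X_{tj}$ with $G_t(a)=F_t(a,z)$. For every $z'\in X_{tj}$,

$$G_t(a)-G_t(b)\le F_t(a,z)-F_t(b,z')\le\nu_t[(a,z)|(b,z')]^{1/p_t}.$$

Since $p_{t-1}=(m_t+1)p_t$, Lemma 3.2 gives (6) for $t$.

By Lemma 2.1, inequality (7) for $t=1$ is (5). Finally, let $a_0,\dots,a_n$ be ordered along $\Sigma$. The indicator of a convex set changes its value at most twice along this sequence, so

$$\sum_i|Q(a_i)-Q(a_{i-1})|^p\le\sum_i\big(\nu[a_{i-1}|a_i]+\nu[a_i|a_{i-1}]\big)\le2\kappa.\qquad\square$$

Without integer variables, $\nu$ has a simple meaning. Sample a scenario tree with one second-stage node, giving each node of stage $t=2,\dots,T-1$ exactly $m_t+1$ conditionally independent successors. This tree has $p$ scenarios. Then $\nu$ is the distribution of the set of first-stage decisions from which the threshold can be met in all of them.

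**Conclusion 3.4** *Assume (A).*

*(i) The discontinuities of $Q$ lie in a countable union of hyperplanes.*

*(ii) If $\xi$ has $J$ equally likely realizations, the restriction of $Q$ to a segment has at most $\kappa J^p+1$ strict local minimizers.*

**Proof:** (i) By (5) and dominated convergence, $Q$ is continuous at $a$ whenever $\nu\{K:a\in\partial K\}=0$. It suffices to show that, for each $\eta>0$, the points with $\nu\{K:a\in\partial K\}\ge\eta$ are covered by finitely many hyperplanes. Otherwise we could select among them an infinite sequence with no $m_1+1$ points on a hyperplane. Since $\nu$ is finite, some polytope would have infinitely many of these points on its boundary. This is impossible, because that boundary lies in finitely many hyperplanes.

(ii) The values of $Q$ are multiples of $1/J$. Given $n$ strict local minimizers in order, each of the first $n-1$ is followed, before the next, by an increase of at least $1/J$. A convex set is left at most once along the segment, so (5) gives $(n-1)J^{-p}\le\kappa$. □

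### 3.2 Right-Hand Sides with a Density

For $1\le r<\infty$ define $q$ by

$$1-\frac1q=\frac1r\Big(1-\frac1p\Big),\qquad\text{that is,}\qquad q=\frac{pr}{1+p(r-1)}.\tag{8}$$

Thus $q=p$ for $r=1$, and $q\to1$ as $r\to\infty$.

**Proposition 3.5** *Assume (A), that only the right-hand sides $g_t$ are random, and that $\xi$ has a boundedly supported density $f\in L_r$.*

*(i) If $1\le r<\infty$, there is a constant $C$ such that, for $0<\varepsilon\le1$, no segment in $X_1$ contains more than $C\varepsilon^{-q}$ nonoverlapping subsegments $[a,b]$ with $|Q(b)-Q(a)|\ge\varepsilon$. In particular, the variation exponent of $Q$ is at most $q$.*

*(ii) If $r=\infty$, there are finitely many polytopes such that $Q$ is Lipschitz continuous on each cell of the partition of $X_1$ that they generate.*

**Proof:** We repeat the previous induction, treating separately the part of $f$ below a level $\Lambda>0$. Throughout, $C$ denotes constants independent of $a,b,\xi$ and $\Lambda$.

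After rescaling, $\xi_t$ lies in a unit cube $B_t$. Put $B^t:=B_2\times\dots\times B_t$. Let $f_t(\xi^t)$ and $w_t(\xi^t)$ be the integrals of $f$ and $(f-\Lambda)_+$ over $\xi_{t+1},\dots,\xi_T$. Setting $f$ to zero on a null set makes them finite everywhere. The functions $\hat F_t:=f_tF_t$ and $\hat G_t:=f_tG_t$ satisfy (3) with Lebesgue measure on $B_t$ in place of $\mu_t$, and $\hat F_1=F_1$.

As only right-hand sides are random, $\{(x,\xi):\xi\in B^T,\ x\in S(\xi)\}$ is a polytope. From it we derive finite families of polytopes, none depending on $\Lambda$:

- $\bar{\mathcal P}_T$ consists of the projections along $x_T$ of its intersections with the sets $P_{Tj}\times B^T$.
- $\mathcal P_{t-1}$ consists of the projections along $\xi_t$ of the members of $\bar{\mathcal P}_t$.
- For $2\le t\le T-1$, $\mathcal R_t$ consists of all intersections of one set $P_{tj}\times B^t$ with any number, possibly zero, of members of $\mathcal P_t$. The family $\bar{\mathcal P}_t$ consists of their projections along $x_t$.

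Let $\chi_t(a,b)$ equal $1$ if some member of $\mathcal P_t$ contains $(a,\xi^t)$ but not $(b,\xi^t)$, and $0$ otherwise. Define $\bar\chi_t$ in the same way from $\bar{\mathcal P}_t$. We construct set measures of mass at most $C$ such that, on the same ranges as in (6) and (7),

$$\hat G_t(a)-\hat G_t(b)\le C\Lambda\big(\|a-b\|+\bar\chi_t(a,b)\big)+w_t\,\bar\nu_t[a|b]^{1/p_{t-1}},\tag{9}$$

$$\hat F_t(a)-\hat F_t(b)\le C\Lambda\big(\|a-b\|+\chi_t(a,b)\big)+w_t\,\nu_t[a|b]^{1/p_t}.\tag{10}$$

All sets in this construction arise from sections of the fixed polytopes above by intersections and projections. By Fourier–Motzkin elimination, those occurring in a given stage are $M$-sets for one matrix $M$ independent of $\xi$ and $\Lambda$.

With $\bar\nu_T$ as before, (9) holds for $t=T$ because $f\le\Lambda+w_T$.

*From (9) for $t$ to (10) for $t-1$.* Put $\nu_{t-1}:=w_{t-1}^{-1}\int w_t\bar\nu_t\,d\xi_t$, or $\nu_{t-1}:=0$ if $w_{t-1}=0$. Integrate (9) and apply Jensen's inequality to the last term. It remains to show

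$$\int_{B_t}\bar\chi_t(a,b)\,d\xi_t\le C\|a-b\|+\chi_{t-1}(a,b).$$

We may assume $\chi_{t-1}(a,b)=0$. For $P\in\bar{\mathcal P}_t$ let $P(a):=\{\xi_t:(a,\xi^t)\in P\}$. If $P(a)$ is nonempty, so is $P(b)$. By Proposition 2.3, $P(a)$ then lies within distance $C\|a-b\|$ of the convex set $P(b)\subseteq B_t$. Steiner's formula bounds the volume of $P(a)\setminus P(b)$ by $C\|a-b\|$. Now sum over $P$.

*From (10) to (9) for $2\le t\le T-1$.* Put $\bar\nu_t:=\sum_{R\in\mathcal R_t}\nu_t^{R(\xi^t),m_t}$, where $R(\xi^t)$ is the section of $R$ at $\xi^t$. Choose $z\in X_{tj}$ with $\hat G_t(a)=\hat F_t(a,z)$.

If $\bar\chi_t(a,b)=1$, take $R=P_{tj}\times B^t$. Otherwise let $R$ be the intersection of this set with all members of $\mathcal P_t$ containing $(a,z,\xi^t)$. The projection of $R$ along $x_t$ then contains $(a,\xi^t)$, hence also $(b,\xi^t)$. In both cases $R(\xi^t)_b$ is nonempty, and each of its points $z'$ satisfies

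$$\chi_t\big((a,z),(b,z')\big)\le\bar\chi_t(a,b).$$

Apply (10) to $(a,z)$ and $(b,z')$, and take the infimum over those $z'$ with $\|z'-z\|\le L\|a-b\|$. The second part of Lemma 3.2 yields (9).

For $t=1$ we have obtained

$$Q(b)-Q(a)\le C\Lambda\big(\|a-b\|+\chi_1(a,b)\big)+w_1\,\nu_1[a|b]^{1/p}.\tag{11}$$

If $r=\infty$, the choice $\Lambda=\|f\|_\infty$ gives $w_1=0$, which proves (ii).

If $r<\infty$, then $w_1\le\Lambda^{1-r}\int f^r$. Consider nonoverlapping subsegments, labeled so that $Q(b)-Q(a)\ge\varepsilon$. At most $2|\mathcal P_1|$ of them have $\chi_1(a,b)=1$. For at most $C\Lambda/\varepsilon$ of them, the term of (11) containing $\|a-b\|$ reaches $\varepsilon/2$. All others satisfy $w_1^p\,\nu_1[a|b]\ge(\varepsilon/2)^p$, and the numbers $\nu_1[a|b]$ sum to at most twice the mass of $\nu_1$. The total number is therefore at most

$$C\Big(1+\Lambda/\varepsilon+(\Lambda^{1-r}/\varepsilon)^p\Big).$$

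For $\Lambda=\varepsilon^{1-q}$ the last two terms both equal $\varepsilon^{-q}$, by (8). Finally, the $n$-th largest increment in any partition is at most $(C/n)^{1/q}$, so the $\gamma$-variation is finite for $\gamma>q$. □

**Remark 3.6** The partition in (ii) is needed. If total costs are $c_1^\top x_1$, then $Q$ jumps where $c_1^\top x_1=\varphi_o$, whatever the distribution. For the same reason, Conclusion 3.3 and Proposition 3.4 of [13] need a proviso excluding constant pieces of the second-stage value function.

## 4 Examples

Throughout this section, $T\ge3$ and $m_2,\dots,m_{T-1}\ge1$ are given, so $p\ge2$.

### 4.1 A Splitting Program

Let $X_1=[0,1]$ and $X_t=[-3,3]^{m_t}$ for $2\le t\le T-1$. Starting with $u_1:=x_1$, the decision $x_t$ splits an amount $u_{t-1}$ into the shares

$$u_{t-1}-\sum_{j=1}^{m_t}x_{tj},\quad x_{t1},\ \dots,\ x_{tm_t},$$

numbered $0,\dots,m_t$. One share becomes the next amount $u_t$. There are $p$ sequences $(i_2,\dots,i_{T-1})$ of share numbers, and we label them $i=1,\dots,p$. For each $i$, the final amount $u_{T-1}$ is a linear form $\ell_i(x^{T-1})$. Choose $D\ge3$ with $|\ell_i|\le D$ on $Y_{T-1}$ for all $i$.

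The last observation is $\xi_T=(\underline h_i,\overline h_i)_{i=1}^p\in[-D-1,D+1]^{2p}$. Let $X_T=[-2D-1,2D+1]$, and impose

$$\underline h_i-x_T\le\ell_i(x^{T-1})\le\overline h_i+x_T,\qquad i=1,\dots,p.$$

Total costs are $x_T$, and $\varphi_o=0$. This program has no integer variables, has randomness only in its right-hand sides, and satisfies (A). The threshold can be met exactly when $\ell_i\in[\underline h_i,\overline h_i]$ for all $i$.

To define the distribution, let $\lambda_1,\dots,\lambda_p$ be probability measures on $[-D-1,D+1]^2$. Draw a sequence $\iota=(\iota_2,\dots,\iota_{T-1})$ of share numbers uniformly. Given $\iota$, draw $(\underline h_\iota,\overline h_\iota)$ from $\lambda_\iota$. The remaining data come in two versions.

- *Discrete version.* The observation $\xi_2$ is constant, $\xi_{t+1}=\iota_t$ for $2\le t\le T-2$, and $(\underline h_i,\overline h_i)=(-D,D)$ for $i\ne\iota$.
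- *Continuous version.* The observation $\xi_2$ is uniform on $[0,1]$, and $\xi_{t+1}$ is uniform on $[\iota_t,\iota_t+1)$ for $2\le t\le T-2$. For $i\neq\iota$, the pair $(\underline h_i,\overline h_i)$ is uniform on $[-D-1,-D]\times[D,D+1]$. All draws are independent given $\iota$.

In both versions, the share passed on in stage $t$ is unknown when $x_t$ is chosen, and only interval number $\iota$ can be missed. Put $\psi_i(y):=\lambda_i\{(\underline h,\overline h):y\notin[\underline h,\overline h]\}$.

**Lemma 4.1** *Let $x_1\in[0,1]$. If the minimum below is attained at a vector with $\sum_i|y_i|\le3$, then*

$$Q(x_1)=\frac1p\min\Big\{\sum_{i=1}^p\psi_i(y_i):\ \sum_{i=1}^py_i=x_1,\ |y_i|\le D\Big\}.$$

**Proof:** For $t\le T-1$, the function $F_t$ depends on $\xi^t$ only through $\iota_2,\dots,\iota_{t-1}$. So we may restrict attention to decisions $x_t$ depending only on these numbers. For such a policy let $y_i$ be the final amount when $\iota=i$. Its excess probability, with $x_T$ chosen optimally, is $p^{-1}\sum_i\psi_i(y_i)$. Since shares add up to the amount being split, $\sum_iy_i=x_1$.

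Conversely, let $\sum_iy_i=x_1$ and $\sum_i|y_i|\le3$. Take as each share the sum of the $y_i$ over all sequences passing through it. This is an admissible policy with final amounts $y_i$. □

### 4.2 Discrete Distributions

**Proposition 4.2** *For every integer $k\ge2$ there is a splitting program with $J=pk$ equally likely scenarios for which $Q$ has $(J/p)^p$ isolated global minimizers.*

**Proof:** In the discrete version, let $\lambda_i$ be uniform on the $k$ pairs $(dk^{-i},dk^{-i})$, $d=0,\dots,k-1$. Then $\psi_i=1-1/k$ at the points $dk^{-i}$, and $\psi_i=1$ elsewhere.

By Lemma 4.1, $Q=1-p/J$ at the $k^p$ numbers $\sum_{i=1}^pd_ik^{-i}$ with digits $d_i\in\{0,\dots,k-1\}$. For any other $x_1$, at most $p-1$ of the values $\psi_i(y_i)$ are below one, and $y=(x_1,0,\dots,0)$ achieves this. Hence $Q(x_1)=1-(p-1)/J$. □

For fixed dimensions, the order $J^p$ in Conclusion 3.4(ii) is thus exact.

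### 4.3 Continuous Distributions

Fix $1\le r<\infty$, and put $\beta:=1-1/q=(1-1/p)/r\in(0,1)$. Our objective will be, up to an affine map, the least cost of paying an amount $x$ with coins of sizes $\delta_n$ when change may be given. A coin of size $\delta_n$ costs $\sigma_n\delta_n$, where

$$\delta_n:=2^{-n^2-n_on},\qquad\sigma_n:=\delta_n^{-\beta}\,2^{-n^{3/2}},\qquad n\ge0.$$

Put $\varepsilon_n:=\sigma_{n+1}\delta_n$ and, for $n\ge1$, $b_n:=\delta_{n-1}/\delta_n=2^{2n-1+n_o}$. We have

$$\log_2\frac{\sigma_{n+1}}{\sigma_n}\ge\beta(2n+1+n_o)-\tfrac32\sqrt{n+1},\qquad\log_2\frac{\varepsilon_{n+1}}{\varepsilon_n}\le2\beta-(1-\beta)(2n+1+n_o).$$

So we can fix the integer $n_o$ large enough that

$$\sigma_{n+1}\ge4\sigma_n\quad\text{and}\quad\varepsilon_{n+1}\le\varepsilon_n/2\qquad\text{for all }n\ge0.\tag{12}$$

Define

$$V(x):=\inf\Big\{\sum_{n\ge0}\sigma_n|d_n|\delta_n:\ x=\sum_{n\ge0}d_n\delta_n,\ d_n\in\mathbb Z\Big\}.$$

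This function is even and subadditive. With $\delta_{-1}:=\infty$, put $\rho(u):=3\sigma_{n+2}$ for $\delta_{n+1}<u\le\delta_n$, $n\ge-1$, and let $\omega(u):=\int_0^u\rho$. The function $\rho$ is nonincreasing. Since $\sigma_{n+2}\delta_n^\beta$ is bounded for $n\ge0$, we have $\rho(u)\le Cu^{-\beta}$ and $\omega(u)\le Cu^{1/q}$ on $(0,1]$.

**Lemma 4.3**

*(i) For all $x,y$, we have $|V(x)-V(y)|\le\omega(|x-y|)$.*

*(ii) For $a\in\delta_n\mathbb Z$ and $|u|\le\delta_n/2$, we have $V(a+u)\ge V(a)+\frac12\sigma_{n+1}|u|$.*

*(iii) There are locally absolutely continuous functions $V_1,\dots,V_p$, with derivatives locally in $L_r$, such that for $x\in[0,1]$*

$$V(x)=\min\Big\{\sum_{i=1}^pV_i(y_i):\ \sum_{i=1}^py_i=x\Big\}.$$

*The minimum is attained at a vector with $\sum_i|y_i|\le3$.*

**Proof:** (i) Let $\delta_{n+1}<u\le\delta_n$. Expand $u$ greedily, starting with the coin $\delta_{n+1}$. By (12),

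$$V(u)\le\sigma_{n+1}u+\sum_{k\ge n+1}\varepsilon_k\le\sigma_{n+1}u+2\sigma_{n+2}\delta_{n+1}\le u\rho(u)\le\omega(u).$$

Subadditivity gives the claim.

(ii) Take any expansion of $a+u$, and let $a'\in\delta_n\mathbb Z$ be its partial sum up to index $n$. Put $e:=|a+u-a'|$. As $a$ is a nearest point of $\delta_n\mathbb Z$ to $a+u$, we have $e\ge|u|$ and $|a-a'|\le2e$. The terms up to index $n$ cost at least

$$V(a')\ge V(a)-\sigma_n|a-a'|\ge V(a)-2\sigma_ne.$$

The other terms cost at least $\sigma_{n+1}e$. Now use (12).

(iii) The infimum defining $V(x)$ is attained. Indeed, among expansions of cost at most $c$, each digit is bounded, and $\sum_{k>n}|d_k|\delta_k\le c/\sigma_{n+1}$. A digitwise convergent minimizing subsequence therefore yields an optimal expansion, by Fatou's lemma.

An optimal expansion has $|d_n|<b_n$ for $n\ge1$, since exchanging $b_n$ coins of size $\delta_n$ for one of size $\delta_{n-1}$ lowers the cost. These digit bounds imply

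$$\sum_{k>n}|d_k|\delta_k\le\delta_n.\tag{13}$$

For $x\in[0,1]$ it follows that $|d_0|\le2$ and $\sum_n|d_n|\delta_n\le3$.

Let $E_i$ be the compact set of all sums $\sum_{n\equiv i\ (\mathrm{mod}\ p)}d_n\delta_n$ with integers $|d_0|\le2$ and $|d_n|<b_n$ for $n\ge 1$. Define

$$V_i(y):=\min_{c\in E_i}\big(V(c)+\omega(|y-c|)\big).$$

By (i), $V_i\ge V$, with equality on $E_i$. Subadditivity gives $\sum_iV_i(y_i)\ge V(\sum_iy_i)$. Conversely, sort the terms of an optimal expansion of $x\in[0,1]$ by the residue of $n$ modulo $p$. This yields $y_i\in E_i$ with $\sum_iy_i=x$, $\sum_i|y_i|\le3$ and $\sum_iV_i(y_i)\le V(x)$.

It remains to prove the regularity of $V_i$. The expansions defining $E_i$ have at most

$$5\prod_{1\le k\le n,\ k\equiv i}2b_k=2^{n^2/p+O(n)}$$

different partial sums up to index $n$. By (13), the set $\{y:\operatorname{dist}(y,E_i)\le\delta_n\}$ is covered by this many intervals of length $4\delta_n$. Its measure is thus at most $2^{-(1-1/p)n^2+O(n)}$. In particular, $E_i$ is a null set.

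Let $\rho_i(y):=\rho(\operatorname{dist}(y,E_i))$ for $y\notin E_i$. Since $\beta r=1-1/p$,

$$\int_{\operatorname{dist}(y,E_i)\le1}\rho_i^r\,dy\le\sum_{n\ge0}(3\sigma_{n+2})^r\,2^{-(1-1/p)n^2+O(n)}=\sum_{n\ge0}2^{-rn^{3/2}+O(n)}<\infty.$$

Elsewhere $\rho_i$ is constant, so it is locally in $L_r$. For each $c\in E_i$, the function $y\mapsto\omega(|y-c|)$ is locally absolutely continuous, and its derivative has absolute value $\rho(|y-c|)\le\rho_i(y)$ almost everywhere. Taking the minimum over $c$ gives $|V_i(y')-V_i(y)|\le\int_y^{y'}\rho_i$ for $y<y'$. Hence $V_i$ is locally absolutely continuous with $|V_i'|\le\rho_i$. □

**Proposition 4.4** *For every $1\le r<\infty$ there is a splitting program in which $\xi$ has a boundedly supported density in $L_r$ and $Q$ has the following properties.*

*(i) It is Hölder continuous with exponent $1/q$ on $[0,1]$, and at no point does it satisfy a Hölder condition with a larger exponent. In particular, it is nowhere differentiable.*

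*(ii) Its $\gamma$-variation is infinite on every nondegenerate subinterval, for every $\gamma<q$.*

*(iii) Every dyadic rational in $[0,1]$ is a strict local minimizer.*

**Proof:** Choose $\eta>0$ with $\eta\int_{-D}^D|V_i'|\le1$ for all $i$. In the continuous version, let $\lambda_i$ have the density

$$\begin{cases}\eta\,(V_i'(\underline h))_-&\text{on }[-D,D]\times[D,D+1],\\[2pt] \eta\,(V_i'(\overline h))_+&\text{on }[-D-1,-D]\times[-D,D],\\[2pt] 1-\eta\int_{-D}^D|V_i'|&\text{on }[-D-1,-D]\times[D,D+1],\end{cases}$$

and zero elsewhere. The density of $\xi$ is a finite mixture of products of these densities with uniform ones, so it belongs to $L_r$. For $|y|\le D$,

$$\psi_i(y)=\eta\int_y^D(V_i')_-+\eta\int_{-D}^y(V_i')_+=\eta V_i(y)+\text{const}.$$

Lemmas 4.1 and 4.3(iii) now give

$$Q=\frac\eta p\,V+\text{const}\qquad\text{on }[0,1].$$

It suffices to check the three properties for $V$. Hölder continuity follows from Lemma 4.3(i). Property (iii) follows from Lemma 4.3(ii), since every dyadic rational lies in some $\delta_n\mathbb Z$. That lemma also gives

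$$V(a+\delta_n/2)-V(a)\ge\varepsilon_n/4=\delta_n^{1/q+o(1)}\qquad\text{for all }a\in\delta_n\mathbb Z.\tag{14}$$

Any $x\in[0,1]$ lies in an interval $[a,a+\delta_n]\subseteq[0,1]$ with $a\in\delta_n\mathbb Z$. By (14), this interval contains a point $y$ with $|V(y)-V(x)|\ge\varepsilon_n/8$. Letting $n\to\infty$ excludes every Hölder exponent above $1/q$ at $x$, including the exponent $1$.

Finally, an interval of length $l$ contains at least $l/\delta_n-2$ disjoint increments of the form (14). Its $\gamma$-variation is at least $\delta_n^{\gamma/q-1+o(1)}$, which is unbounded for $\gamma<q$. □

Together with Propositions 3.3 and 3.5, this proves

**Conclusion 4.5** *Let $T\ge3$ and $m_2,\dots,m_{T-1}\ge1$. Among all programs satisfying (A), the largest variation exponent of $Q$ is $p$. Among those in which only right-hand sides are random and $\xi$ has a boundedly supported density in $L_r$, $1\le r<\infty$, it is $q$. Both values are attained without integer variables.*

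**Remark 4.6** *(independent stages)* For $T=3$, the observations $\xi_2,\xi_3$ in our examples are independent. For $T>3$, independence can be obtained with binary variables, leaving the numbers $m_t$ unchanged. In the continuous version, record $\iota_t$ in stage $t+1\le T-1$ by a binary unit vector $e_t$ with $\sum_jje_{tj}\le\xi_{t+1}\le\sum_jje_{tj}+1$. Draw $(\underline h_i,\overline h_i)$ independently from $\lambda_i$ for all $i$ with $i_{T-1}=\iota_{T-1}$, and relax both constraints with index $i$ by $(2D+1)\sum_{t=2}^{T-2}(1-e_{t\,i_t})$. The function $Q$ stays the same.

**Remark 4.7** *(two-stage optimal values)* For $T=3$, the observation $\xi_2$ carries no information. Hence $Q(x_1)$ is the optimal value of a two-stage linear probability model with $m_2$ first-stage variables, whose right-hand side is shifted by $x_1$ times a fixed vector. Such optimal values can therefore be nowhere differentiable under translations of the distribution, with variation exponent $m_2+1$.

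## 5 Induced Constraints

Without (A), almost sure feasibility in later stages restricts the earlier decisions. Combined with integer recourse, this allows $Q$ to be any lower semicontinuous function with values in $[0,1]$.

**Proposition 5.1** *Let $\phi:[0,1]\to[0,1]$ be lower semicontinuous. There is a three-stage mixed-integer program, not required to satisfy (A), with $m_2=1$ and $Q=\phi$. Only right-hand sides are random, and $\xi$ is uniformly distributed on a bounded open set.*

**Proof:** Let $X_1=X_2=[0,1]$. The set $E:=\{(x_1,x_2)\in[0,1]^2:x_2\ge\phi(x_1)\}$ is closed. Let $\xi_3=(u,v,w,\zeta)$, where $(u,v,w)$ is uniform on

$$\{(u,v,w):\ (u,v)\in(-1,2)^2,\ 0<w<\operatorname{dist}_\infty((u,v),E)\}.$$

Let $\zeta$ and $\xi_2$ be uniform on $(0,1)$, independent of each other and of $(u,v,w)$. Using four binary variables in the third stage, impose the disjunction $\|(x_1,x_2)-(u,v)\|_\infty\ge w$. It always holds if $(x_1,x_2)\in E$, and it fails with positive probability otherwise.

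Let total costs be a third-stage variable $y\in[0,1]$ subject to $y\ge x_2-\zeta$, and put $\varphi_o=0$. Given $x_2$, the least excess probability is $\mathbb P(\zeta<x_2)=x_2$. Hence $Q(x_1)=\min\{x_2:(x_1,x_2)\in E\}=\phi(x_1)$. □

Two questions remain. For $1<r<\infty$, we have not decided whether the $q$-variation itself must be finite in Proposition 3.5. Also, the constant $\kappa$ grows with the number of integer assignments, so our bounds do not cover unbounded integer variables.
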